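# Selective Classification Can Help Hidden, Well-Conditioned Groups Above 50% Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective classification is meant to exchange coverage for accuracy, yet it can lower the accuracy of individual groups. We ask whether the fault lies with the confidence score or with abstention itself. We study groups that each have one label and a smooth, strongly log-concave input distribution with condition number at most $\kappa$. The classifier, the dimension, the number of classes, and the rest of the population are arbitrary.

For any $0<p\le\varepsilon<1/2$, we prove that one randomized abstention rule raises the accuracy of every such group that has mass at least $p$ and full-coverage error between $p$ and $\varepsilon$. The rule depends only on the classifier and the input distribution, though we do not give an efficient algorithm for it. If it may discard correct predictions on a fraction $\delta\in(\varepsilon,1-\varepsilon]$ of each group, it multiplies each of these groups' error odds by at most $6(\varepsilon/\delta)^{c\beta/\kappa}$, where $c>0$ is an absolute constant and $\beta=\sqrt{\log(1/\varepsilon)/\log(1/p)}$.

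For small $\varepsilon$ and fixed $\kappa$, this exponent is optimal up to a constant factor, even for known Gaussian groups with identical full-coverage accuracies. Our main tool is a dimension-free expansion inequality for the likelihood ratio between two mixtures.

## 1 Introduction

A selective classifier declines to answer on some inputs so that its remaining answers are more reliable. Jones et al. (2021) found that this benefit is unevenly shared. On groups defined by a label and a spurious attribute, abstention often widens accuracy gaps, and it sometimes makes the worst group less accurate.

Their explanation uses the distribution of the margin, the model's confidence signed by whether the prediction is correct. When a group's margin distribution is symmetric and left-log-concave, abstention helps the group if its full-coverage accuracy is above 50% and hurts it below 50%. This suggests a remedy, which worked in their experiments: make every group accurate at full coverage, and then abstain. However, the explanation assumes a shape for the model's output. They left open how that shape arises from the data and the model. For a nonlinear classifier, it was not clear that any confidence score would help all groups together.

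In this paper, we replace the assumptions on the margins with an assumption on the data: each group has a smooth, strongly log-concave input distribution. Groups may be asymmetric, may differ in shape, and need not be known. We obtain three results.

1. **Margins (Section 4).** If the class densities are mixtures of such groups, the left tail of each group's Bayes margin decays at a rate that depends on the group's mass and conditioning, but not on the dimension.
2. **Helping all groups (Section 5).** For any classifier, one abstention rule helps all such groups whose mass is at least $p$ and whose error lies in $[p,\varepsilon]$, where $\varepsilon<1/2$. Their errors fall as a power of the abstention budget. The rule needs neither labels nor group annotations. For Gaussian groups, polynomially many unlabeled examples suffice to choose it.
3. **Limits (Section 6).** The exponent in this power law has the optimal order. We give a population where all groups start with the same accuracy, a common group can remove nearly all of its errors, and no rule with the same budget can do so for the rare groups.

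Thus, for well-conditioned groups above 50% accuracy, harm can be avoided by choosing the confidence score well. Rare groups may still be unable to gain as much as common ones.

## 2 Related work

**Selective classification.** Chow (1970) identified the rule that is optimal on average, and Geifman & El-Yaniv (2017) studied confidence thresholds for deep networks. Ndaoud et al. (2024) determine the trade-off between error and abstention for a two-component Gaussian mixture. Kalan et al. (2026) study abstention under class-conditional error constraints. We bound the trade-off for a fixed, arbitrary classifier on a possibly infinite family of unknown groups.

**Group disparities.** The closest work is Jones et al. (2021), from which we take the problem, the 50% threshold, and the true and false positive rates of a selector. Lee et al. (2021) and Shah et al. (2022) obtain monotone group curves from representations that satisfy sufficiency, which they encourage using group annotations. Schreuder & Chzhen (2021) and Yin et al. (2024) optimize abstention under constraints on known groups. Multicalibration (Hébert-Johnson et al., 2018) and its use for abstention (Casacuberta & Kanade, 2025) rely on labeled data and cover a specified class of groups defined by the input alone. Our groups, like those of Jones et al., are conditioned on the label.

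**Techniques.** We perturb the drift of Föllmer (1985); see also Lehec (2013). The idea of combining this perturbation with semi-log-convexity is due to Eldan & Lee (2018) and was refined by Lehec (2016). They prove anti-concentration for one semi-log-convex function under the Gaussian measure. We need to control a ratio of two such functions, which need not be semi-log-convex, under a non-Gaussian measure. Our lower bound uses the classical problem of detecting one of many orthogonal signals (Nolte & Jaarsma, 1967; Pelli, 1985).

## 3 Setup

Inputs lie in $\mathbb R^d$ and have distribution $P_X$. There are finitely many labels, and the classifier $\hat y$ is any measurable function of the input. For a density $q$, we write $q(S)=\int_Sq$.

**Groups.** A group $g$ consists of an input density $q_g$ and a label $y_g$. Its full-coverage error is $\varepsilon_g=q_g(\hat y\ne y_g)$. It has *mass at least $p$* if $p\,q_g(S)\le P_X(S)$ for all measurable $S$. This holds whenever the group makes up at least a fraction $p$ of the population. Groups may overlap.

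**Definition 1 (Well-conditioned groups).** A density $q=e^{-V}$ is *$\kappa$-conditioned* if $V$ is twice continuously differentiable and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$ everywhere. A group is $\kappa$-conditioned if its density is.

It is enough for this to hold after a linear change of coordinates shared by all groups. The input may also be an intermediate representation, with $\hat y$ the rest of the network.

**Definition 2.** A positive function $A$ is *$\kappa$-semi-log-convex* if $\log A(x)+\kappa|x|^2/2$ is convex.

By Hölder's inequality, this property is preserved by positive combinations and by mixtures. It holds for every $\kappa$-conditioned density, and for any distribution convolved with $\mathcal N(0,\mathrm{Id}/\kappa)$.

**Metrics.** A *selector* is a measurable function $s:\mathbb R^d\to[0,1]$. We predict $\hat y(x)$ with probability $s(x)$ and abstain otherwise. On group $g$, the masses of accepted errors and of rejected correct predictions are

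$$I_g(s)=\int_{\hat y\ne y_g}s\,q_g,\qquad R_g(s)=\int_{\hat y=y_g}(1-s)\,q_g .$$

The selector's false and true positive rates are $\mathrm{FPR}_g=I_g/\varepsilon_g$ and $\mathrm{TPR}_g=1-R_g/(1-\varepsilon_g)$. The *error odds* of a group are the ratio of its incorrect to its correct predictions. Abstention multiplies them by $\mathrm{FPR}_g/\mathrm{TPR}_g$.

## 4 Analysis: Margin distributions of well-conditioned groups

Abstention fails when errors are confident. We therefore want to show that confident errors are accompanied by a larger number of less confident ones. For a Lipschitz margin, isoperimetry would give this. Our assumptions give no Lipschitz bound on the log-likelihood ratio between two mixtures, so we prove the following substitute. The proofs for this section are in Appendix A.

**Lemma 1 (Expansion of likelihood ratios).** *Let $q$ be $\kappa$-conditioned, and let $A,B$ be $\kappa$-semi-log-convex with integrals at most 1. Let $q(E)=e^{-L}\in(0,1)$, $\Lambda\ge0$, and $0<\tau\le\Lambda+L$. Suppose that*

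$$A\ge e^\tau B\quad\text{and}\quad A\ge e^{-\Lambda}q\qquad\text{on }E.$$

*Then for every $z\ge2$,*

$$q(A>B)\ge(1-3e^{-z})\,e^{\psi(L)}\,q(E),\qquad \psi(L)=\min\Big\{L,\ \frac{\tau L}{320\kappa\sqrt{(L+z)(\Lambda+L+z)}}\Big\}.$$

As a first consequence, suppose the population has joint density $P(x,y)$. Define the Bayes margin as $\frac12\log\frac{P(y\mid x)}{1-P(y\mid x)}$. With two classes, this is the softmax response margin of Jones et al. for the model that minimizes population log loss.

**Theorem 1 (Left tails of Bayes margins).** *Suppose that each $P(\cdot,y)$ is $\kappa$-semi-log-convex. Let $g$ be a $\kappa$-conditioned group with $p\,q_g\le P(\cdot,y_g)$, and let $F$ be the CDF of its Bayes margin. If $t\ge0$ and $F(-t)=e^{-L}\le1/2$, then for all $\sigma>0$,*

$$F(-t-\sigma)\le2F(-t)\exp\Big(-\frac{\sigma}{640\kappa}\sqrt{\frac{L}{L+\log(1/p)}}\Big).$$

Only the group under study needs to be log-concave. The rest of each class can be any distribution observed through Gaussian noise of variance at least $1/\kappa$.

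## 5 Analysis: Helping all groups with one selector

We now turn from the Bayes model to an arbitrary classifier. The proofs are in Appendix B.

**Setup.** Fix $\kappa\ge1$, an error level $\varepsilon\in(0,1/2)$, a resolution $p\in(0,\varepsilon]$, and an abstention budget $\delta\in(\varepsilon,1-\varepsilon]$. Let

$$\beta=\sqrt{\frac{\log(1/\varepsilon)}{\log(1/p)}}\in(0,1].$$

**Theorem 2 (One selector for all groups).** *There is a number $\omega=\omega(\varepsilon,\delta,p,\kappa)$ with*

$$\omega<1\qquad\text{and}\qquad\omega\le6\,(\varepsilon/\delta)^{\beta/(6000\kappa)}$$

*such that the following holds. For every input distribution $P_X$ and every classifier $\hat y$, there is a selector $s$ satisfying*

$$I_g(s)+\frac\varepsilon\delta R_g(s)\le\omega\max\{\varepsilon_g,p\}\tag{1}$$

*for every $\kappa$-conditioned group $g$ with mass at least $p$ and error $\varepsilon_g\le\varepsilon$.*

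In particular, each of these groups has $I_g\le\omega\varepsilon$ and $R_g\le\delta$, so its coverage is at least $1-\varepsilon-\delta$. A group whose error is already below $p$ keeps its accepted errors below $p$. The others strictly improve.

**Corollary 1 (Monotone accuracy-coverage curves).** *Let $g$ be a group covered by Theorem 2 with $\varepsilon_g\ge p$, or a finite mixture of such groups, possibly with different labels. Then*

$$\mathrm{FPR}_g+(1-\mathrm{TPR}_g)\le\omega,$$

*and $s$ multiplies the error odds of $g$ by at most $\omega$. Moreover, there is one randomized confidence score whose thresholds run from full coverage to $s$, and along which the selective accuracy of every such $g$ strictly increases.*

The statement about mixtures extends the guarantee to multimodal groups whose components are covered. It also rules out Simpson's paradox, in which every component improves while their union gets worse.

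The selector in Theorem 2 is chosen using $P_X$. For parametric groups, a finite sample is enough.

**Corollary 2 (Unlabeled examples suffice).** *Let $\mathcal Q$ be a known family of $\kappa$-conditioned densities whose logarithms lie in a vector space of dimension $D$. Given $\hat y$ and*

$$\big(D+\log(1/\eta)\big)\cdot\mathrm{poly}\Big(\frac1p,\ \kappa,\ \frac1{\log(\delta/\varepsilon)}\Big)$$

*independent inputs from $P_X$, one can choose a selector that, with probability at least $1-\eta$, satisfies (1) for all groups in Theorem 2 with $q_g\in\mathcal Q$. No bound on computation is claimed.*

For $\kappa$-conditioned Gaussian groups with unknown means and covariances, $D=(d+1)(d+2)/2$.

## 6 Analysis: Rare groups can be forced to gain less

The exponent $\beta$ shrinks as groups become rarer. We show that this is unavoidable, even after full-coverage accuracies have been equalized exactly. The proof is in Appendix C.

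**Setup.** Let $k=\lfloor1/(2p)\rfloor$. The *common group* has label 0, mass $1/2$, and inputs $\mathcal N(0,\mathrm{Id}_k)$. For $i=1,\dots,k$, the $i$-th *rare group* has label 1, mass $1/(2k)\ge p$, and inputs $\mathcal N(\mu e_i,\mathrm{Id}_k)$. The classifier predicts 1 when $\max_ix_i>t$. One can think of healthy scans, and of scans with a lesion in one of $k$ locations.

**Theorem 3 (The exponent has the optimal order).** *There is an absolute constant $\varepsilon_0>0$ such that, whenever $0<p\le\varepsilon\le\varepsilon_0$, we can choose $t$ and $\mu$ so that every group has error exactly $\varepsilon$ and the following hold for all $\delta\in[2\varepsilon,1/4]$.*

*(a) Consider any selective classifier, possibly randomized and possibly with new predictions, that outputs label 0 on at least a fraction $1-\varepsilon-\delta$ of the common group. On some rare group, it outputs the wrong label with probability at least*

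$$\frac\varepsilon4\Big(\frac{\varepsilon}{96\delta}\Big)^{14\beta}.$$

*(b) Some selector has $R_g\le\delta$ on every group, and on the common group it has*

$$I_g\le2\varepsilon\Big(\frac{2\varepsilon}\delta\Big)^{1/(3\beta)}.$$

In this range and for fixed $\kappa$, Theorems 2 and 3 show that the best worst-group selective error that can be guaranteed is, up to constant factors,

$$\varepsilon\cdot(\varepsilon/\delta)^{\Theta\left(\sqrt{\log(1/\varepsilon)/\log(1/p)}\right)}.$$

Now fix $\varepsilon$ and $\delta>2\varepsilon$, and let $p\to0$. The error of the common group can be driven to zero, while the bound in (a) tends to $\varepsilon/4$. A missed lesion looks almost exactly like a healthy scan, so no confidence score can flag it. Equal full-coverage accuracies, which group DRO (Sagawa et al., 2020) encourages, therefore do not imply equal attainable gains.

## 7 Discussion

For well-conditioned groups, accuracy above 50% is enough for a suitable abstention rule to help, whatever the classifier. How much help can be guaranteed depends on how rare the groups are.

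The 50% threshold cannot be lowered. With two classes, two groups with the same inputs and opposite labels have selective accuracies that sum to one.

Smoothness is also needed for the power law. Give label 0 to $\mathcal N(0,1)$, and give label 1 to the same distribution conditioned on $x>a$. Both are strongly log-concave. Predict 1 when $x>t$, choosing $a<t$ so that both errors equal $\varepsilon$. The errors of the first group and the correct predictions of the second have the same distribution. Hence every selector has $\mathrm{FPR}_0=\mathrm{TPR}_1$.

Our results have three main limitations. The selector need not be a function of the model's softmax output, and we do not know how to compute it efficiently. The constants are not optimized, so the power-law bound is informative only for very large $\delta/\varepsilon$, although $\omega<1$ always holds. Finally, we give no guarantee for groups below 50% accuracy, such as the worst CelebA group in Jones et al. (2021).

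## References

- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- S. Casacuberta, V. Kanade. Selective omniprediction and fair abstention. *NeurIPS*, 2025.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- R. Eldan, J. R. Lee. Regularization under diffusion and anti-concentration of the information content. *Duke Math. J.*, 2018.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.
- Y. Geifman, R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- E. Jones, S. Sagawa, P. W. Koh, A. Kumar, P. Liang. Selective classification can magnify disparities across groups. *ICLR*, 2021.
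- M. M. Kalan, Y. Deng, S. Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.
- J. K. Lee et al. Fair selective classification via sufficiency. *ICML*, 2021.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.
- J. Lehec. Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup. *Ann. Fac. Sci. Toulouse*, 2016.
- M. Ndaoud, P. Radchenko, B. Rava. Ask for more than Bayes optimal. arXiv:2412.12807, 2024.
- L. Nolte, D. Jaarsma. More on the detection of one of $M$ orthogonal signals. *J. Acoust. Soc. Am.*, 1967.
- D. Pelli. Uncertainty explains many aspects of visual contrast detection and discrimination. *J. Opt. Soc. Am. A*, 1985.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
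- N. Schreuder, E. Chzhen. Classification with abstention but without disparities. *UAI*, 2021.
- A. Shah et al. Selective regression under fairness criteria. *ICML*, 2022.
- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.
- T. Yin et al. Fair classifiers that abstain without harm. *ICLR*, 2024.

## A Proofs: Margin distributions of well-conditioned groups

The plan for Lemma 1 is to draw a point $X$ from $E$ and move it a short distance to a more typical point $X'$. We then extend the line through $X$ and $X'$ far in both directions. Since $A$ and $B$ have integral at most 1, they cannot be very large at the far points. By convexity, $A$ cannot fall much and $B$ cannot rise much between $X$ and $X'$.

### A.1 Representing a well-conditioned density by a diffusion

Let $q$ be $\kappa$-conditioned, and let $\rho$ be its density with respect to the standard Gaussian. For $t\in[0,1]$ and $Z\sim\mathcal N(0,\mathrm{Id})$, define

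$$\rho_t(x)=\mathbb E\,\rho(x+\sqrt{1-t}\,Z),\qquad v_t=\nabla\log\rho_t .$$

The function $\rho$ is log-concave and $(\kappa-1)$-semi-log-convex. The first property passes to $\rho_t$ because marginals of log-concave functions are log-concave (Prékopa, 1973). The second passes to $\rho_t$ because it is a mixture of translates of $\rho$. Thus $v$, which is jointly continuous, satisfies

$$\langle v_t(x)-v_t(x'),x-x'\rangle\le0,\qquad|v_t(x)-v_t(x')|\le(\kappa-1)|x-x'|.\tag{2}$$

For each continuous path $w$, the equation $Y_t=w_t+\int_0^tv_r(Y_r)\,dr$ therefore has a unique solution $Y=\Psi(w)$. We use the standard fact that $\Psi(w)_1$ has density $q$ when $w$ is a standard Brownian motion (Föllmer, 1985; Lehec, 2013).

Let $W$ be a Brownian motion in some filtration. A *drift* is a progressively measurable process $a$ with $\|a\|^2:=\int_0^1|a_t|^2dt<\infty$ almost surely. Write

$$Y^a=\Psi\Big(W+\int_0^\cdot a_t\,dt\Big),\qquad\mathcal E(a)=\exp\Big(\int_0^1\langle a_t,dW_t\rangle-\tfrac12\|a\|^2\Big).$$

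**Lemma 2.** *For every drift $a$ and every measurable $\phi\ge0$,*

$$\mathbb E\big[\phi(Y_1^a)\,\mathcal E(-a)\big]\le\int\phi\,q.\tag{3}$$

*Consequently, if $\int e^Gq\le1$, then $G(Y_1^a)\le\|a\|^2+2z$ with probability at least $1-e^{-z}$.*

*Proof.* If $\|a\|$ is bounded, Girsanov's theorem gives equality in (3). In general, set the drift to zero once $\int_0^t|a|^2$ reaches $n$. This leaves the random variable in (3) unchanged on the event $\|a\|^2<n$, so Fatou's lemma gives (3).

Taking $\phi=1$ and the drift $-a$ shows that $\mathbb E\,\mathcal E(a)\le1$. Since $\mathcal E(a)\mathcal E(-a)=e^{-\|a\|^2}$, Cauchy–Schwarz gives

$$\mathbb E\exp\Big(\frac{G(Y_1^a)-\|a\|^2}2\Big)\le\Big(\mathbb E\big[e^{G(Y_1^a)}\mathcal E(-a)\big]\cdot\mathbb E\,\mathcal E(a)\Big)^{1/2}\le1.$$

Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 1

Set

$$N=\Lambda+L+z,\qquad U=\sqrt{8(L+z)},\qquad h=\frac{\psi(L)}L\in(0,1],\qquad b=\frac{\sqrt N}{\kappa hU}.$$

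By the definition of $\psi$,

$$\frac Nb=\kappa hU\sqrt N\le\frac{\sqrt8}{320}\,\tau\le\frac\tau{113}.\tag{4}$$

Since $\tau\le N$, this also gives $b\ge2$.

**Step 1: a point in $E$.** Fix $\zeta>0$. Let $\mathbb P$ be the law on paths $w$ whose density with respect to Wiener measure is proportional to $\mathbf 1\{\Psi(w)_1\in E\}+\zeta$. This density is bounded away from zero and is at most $(1+\zeta)/(e^{-L}+\zeta)\le e^L$.

By martingale representation and Girsanov's theorem, there is a drift $u$ such that $W=w-\int_0^\cdot u_t\,dt$ is a Brownian motion under $\mathbb P$, and the logarithm of the density is

$$\int_0^1\langle u_t,dW_t\rangle+\tfrac12\|u\|^2\le L.$$

From now on we work under $\mathbb P$. The point $X=Y_1^u$ lies in $E$ with probability at least $1-\zeta e^L$. For $\theta\in[0,1]$, the last display implies

$$\mathcal E(-\theta u)\ge\exp\Big(-\theta L+\frac{\theta(1-\theta)}2\|u\|^2\Big).\tag{5}$$

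Taking $\theta=1/2$ and using (3) gives $\mathbb Ee^{\|u\|^2/8}\le e^{L/2}$. Hence $\|u\|\le U$ with probability at least $1-e^{-z}$.

**Step 2: a more typical point.** Let $X'=Y_1^{(1-h)u}$. By (3), and by (5) with $\theta=1-h$,

$$\mathbb P\big(A(X')>B(X')\big)\le e^{(1-h)L}\,q(A>B).\tag{6}$$

Let $D_t=Y_t^{(1-h)u}-Y_t^u$, so that $X'=X+D_1$. This path is absolutely continuous, starts at 0, and satisfies

$$\dot D_t=-hu_t+v_t(Y_t^u+D_t)-v_t(Y_t^u).$$

By (2), $\langle D_t,\dot D_t\rangle\le h|u_t||D_t|$. Therefore $\sup_t|D_t|\le h\int_0^1|u_t|\,dt\le h\|u\|$.

**Step 3: extending the line.** For any real $r$, the path $Y^u+rD$ equals $Y^{a^r}$ for the drift

$$a_t^r=u_t+r\dot D_t+v_t(Y_t^u)-v_t(Y_t^u+rD_t).$$

By (2), $|a_t^r-u_t|\le|r|\big(h|u_t|+2(\kappa-1)|D_t|\big)$. It follows that $\|a^r\|\le(1+2\kappa|r|h)\|u\|$. When $\|u\|\le U$,

$$\|a^{\pm b}\|^2\le(U+2\sqrt N)^2\le24N.$$

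Let $G_A=\log(A/q)$ and $G_B=\log(B/q)$. Apply Lemma 2 to $G_A$ with the drift $a^{-b}$, and to $G_B$ with the drift $a^b$. With probability at least $1-3e^{-z}-\zeta e^L$, all of the following hold:

$$X\in E,\qquad|D_1|\le hU,\qquad G_A(X-bD_1)\le26N,\qquad G_B(X+bD_1)\le26N.\tag{7}$$

**Step 4: convexity.** Suppose that (7) holds. Since $-\log q$ is convex, the map $r\mapsto G(X+rD_1)+\frac\kappa2r^2|D_1|^2$ is convex for both $G=G_A$ and $G=G_B$. Comparing its values at $r=-b,0,1$ for $G_A$, and at $r=0,1,b$ for $G_B$, gives

$$G_A(X')\ge\Big(1+\frac1b\Big)G_A(X)-\frac{26N}b-\frac\kappa2(b+1)|D_1|^2,$$

$$G_B(X')\le\Big(1-\frac1b\Big)G_B(X)+\frac{26N}b+\frac\kappa2(b-1)|D_1|^2.$$

Because $X\in E$, we have $G_A(X)-G_B(X)\ge\tau$ and $G_A(X)\ge-\Lambda\ge-N$. Also, $\kappa b|D_1|^2\le hU\sqrt N\le N/b$. Subtracting the two inequalities and using (4),

$$G_A(X')-G_B(X')\ge\Big(1-\frac1b\Big)\tau-\frac{2N}b-\frac{52N}b-\frac Nb\ge\frac\tau2-\frac{55\tau}{113}>0.$$

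Thus (7) implies $A(X')>B(X')$. Combining this with (6) and letting $\zeta\to0$ gives $q(A>B)\ge(1-3e^{-z})e^{-L+hL}$, which is the claim. ∎

### A.3 Proof of Theorem 1

Take

$$A=e^{-2t}\sum_{y\ne y_g}P(\cdot,y),\qquad B=P(\cdot,y_g),\qquad\tau=2\sigma,\qquad\Lambda=\log(1/p),$$

and let $E=\{A\ge e^\tau B\}$. Then $q_g(E)=F(-t-\sigma)$. We may assume that this is positive, and we write it as $e^{-L'}$ with $L'\ge L\ge\log2$.

On $E$ we have $A\ge e^{\tau-\Lambda}q_g$. Integrating over $E$ shows that $\tau\le\Lambda+L'$. Lemma 1 with $z=2$ now gives

$$\tfrac12\ge F(-t)\ge q_g(A>B)>\tfrac12\,e^{\psi(L')-L'}.$$

Hence $\psi(L')<L'$, so $\psi(L')$ equals the second term in its definition. Since $L'+2\le4L'$,

$$\psi(L')\ge\frac\sigma{640\kappa}\sqrt{\frac{L'}{L'+\Lambda}}\ge\frac\sigma{640\kappa}\sqrt{\frac L{L+\Lambda}}.$$

Substituting this into the previous display proves the theorem. ∎

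## B Proofs: Helping all groups with one selector

### B.1 A bound for families with limited spread

Let $L=\log(1/\varepsilon)$ and $\tau=\frac12\log(\delta/\varepsilon)\in(0,L/2]$. For $z\ge2$, define

$$m=\lceil4e^z/p^2\rceil,\qquad\Lambda=\log(4m),\qquad\lambda=\frac{e^{-\psi(L)}}{1-3e^{-z}},$$

$$\omega_z=e^{-\tau}+(1-e^{-\tau})\frac{2\lambda}{1+\lambda}+e^{-z}.$$

Here $\psi$ is the function in Lemma 1, with these values of $\tau,\Lambda,z$. It is increasing in its argument.

**Lemma 3.** *Let $\mathcal G$ be a family of $\kappa$-conditioned groups with errors at most $\varepsilon$. Suppose that $\int\max_{i\le m}q_{g_i}\le2/p$ for all $g_1,\dots,g_m\in\mathcal G$. Then one selector satisfies (1), with $\omega=\omega_z$, for every $g\in\mathcal G$.*

*Proof.* We use the classical duality between minimax tests and least favorable priors.

**Step 1: reduction to averages.** The selectors form a convex, weak-* compact subset of $L^\infty(\mathbb R^d)$, on which $I_g$ and $R_g$ are affine and continuous. By compactness, it suffices to treat a finite subfamily.

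For a finite subfamily, consider the vector of left sides minus right sides in (1). As $s$ varies, these vectors form a compact convex set. If this set misses the nonpositive orthant, a separating hyperplane gives probability weights under which every selector violates (1) on average.

It therefore suffices to fix positive weights $\alpha_g$ summing to 1 on finitely many groups, and to find a selector with

$$\sum_g\alpha_g\big(I_g+e^{-2\tau}R_g\big)\le\omega_z\sum_g\alpha_g\max\{\varepsilon_g,p\}.\tag{8}$$

Let $M=\sum_g\alpha_gq_g$. For each label $j$, let $B_j=\sum_{g:y_g=j}\alpha_gq_g$ and $A_j=M-B_j$. Each of these is either zero or $\kappa$-semi-log-convex, and has integral at most 1. The densities of correct and incorrect predictions are

$$M^+(x)=B_{\hat y(x)}(x),\qquad M^-(x)=A_{\hat y(x)}(x).$$

Take $s$ to be the indicator of $S=\{M^+\ge e^\tau M^-\}$. Write $\bar\varepsilon=\int M^-=\sum_g\alpha_g\varepsilon_g$ and $J=\int_SM^-$. The left side of (8) is

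$$J+e^{-2\tau}\int_{S^c}M^+\le J+e^{-\tau}(\bar\varepsilon-J).\tag{9}$$

**Step 2: the mixture is rarely much smaller than a component.** Let

$$\gamma=\sum_g\alpha_g\,q_g\big(M<q_g/(2m)\big).$$

Draw $g_1,\dots,g_m$ independently from $\alpha$. Condition on $g_i$, and fix $x$ with $M(x)<q_{g_i}(x)/(2m)$. Since $\mathbb Eq_{g_j}(x)=M(x)$ for $j\ne i$, Markov's inequality and a union bound show that $i$ is the unique maximizer of $q_{g_j}(x)$ with probability at least $1/2$. Summing over $i$ and integrating over $x$,

$$\frac2p\ge\mathbb E\int\max_iq_{g_i}\ge\frac{m\gamma}2 .$$

Hence $\gamma\le4/(mp)\le e^{-z}p$.

**Step 3: few errors are accepted.** For each group, let

$$E_g=S\cap\{\hat y\ne y_g\}\cap\{M\ge q_g/(2m)\}.$$

On $E_g$ we have $A_{y_g}\ge M^+\ge e^\tau M^-\ge e^\tau B_{y_g}$. It follows that $A_{y_g}\ge M/2\ge e^{-\Lambda}q_g$ there. Also, $q_g(E_g)\le\varepsilon=e^{-L}$. Lemma 1 and the monotonicity of $\psi$ give

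$$q_g(E_g)\le\lambda\,q_g(A_{y_g}>B_{y_g}),$$

and this is trivially true if $q_g(E_g)=0$.

Split the event on the right according to whether the prediction is correct. Since $\{M^->M^+\}\subseteq S^c$,

$$\sum_g\alpha_g\,q_g(A_{y_g}>B_{y_g})\le\bar\varepsilon+\int_{M^->M^+}M^+\le\bar\varepsilon+\int_{S^c}M^-=2\bar\varepsilon-J.$$

Therefore $J\le\gamma+\sum_g\alpha_gq_g(E_g)\le\gamma+\lambda(2\bar\varepsilon-J)$, and so

$$J\le\frac{2\lambda}{1+\lambda}\,\bar\varepsilon+e^{-z}p.$$

By (9), the left side of (8) is at most $(\omega_z-e^{-z})\bar\varepsilon+e^{-z}p$. This implies (8). ∎

### B.2 Proof of Theorem 2

Let $\mathcal G$ contain every group covered by the theorem. This family is determined by $P_X$ and $\hat y$. Given finitely many members, partition $\mathbb R^d$ into sets $S_i$ on which $q_{g_i}$ is largest. Then

$$p\int\max_iq_{g_i}=\sum_ip\,q_{g_i}(S_i)\le\sum_iP_X(S_i)=1.$$

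So Lemma 3 applies for every $z\ge2$, and it remains to choose $z$. Write $\ell=\log(1/p)\ge L\ge\log2$. Since $m\le5e^z/p^2$, we have $\Lambda\le z+3+2\ell$.

**The power law.** Take $z=L+2$. Then $L+z\le5L$ and $\Lambda+L+z\le3L+7+2\ell\le16\ell$. It follows that $\psi(L)\ge\tau\beta/(3000\kappa)$. Since $\lambda\le2e^{-\psi(L)}$,

$$\omega_z\le e^{-\tau}+2\lambda+e^{-z}\le6\,(\varepsilon/\delta)^{\beta/(6000\kappa)}.$$

**Strict improvement.** We have

$$1-\omega_z=(1-e^{-\tau})\frac{1-\lambda}{1+\lambda}-e^{-z}.$$

Let $\tau_0=\min\{\tau,1\}$. For $z\ge L+2$ we have $\Lambda+L+z\le4(z+\ell)$, and hence

$$\psi(L)\ge\psi_0:=\frac{\tau_0}{2000\kappa(z+\ell)}.$$

Suppose that $e^{-z}\le\tau_0\psi_0/100$. Then $\lambda\le e^{-\psi_0}/(1-0.03\psi_0)\le1-\psi_0/2$. Using $1-e^{-\tau}\ge\tau_0/2$, we get $1-\omega_z\ge\tau_0\psi_0/8-e^{-z}>0$. The supposition holds for some $z\ge L+2$ with $e^z$ polynomial in $1/p$, $\kappa$ and $1/\tau_0$.

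Of these two choices of $z$, use the one with the smaller $\omega_z$, and call that value $\omega$. ∎

### B.3 Proof of Corollary 1

The quantities $I_g,R_g,\varepsilon_g$ are linear under mixing, so $I_g+(\varepsilon/\delta)R_g\le\omega\varepsilon_g$ holds for mixtures too. Since $\delta\varepsilon_g/\varepsilon\le\delta\le1-\varepsilon_g$, dividing by $\varepsilon_g$ gives $\mathrm{FPR}_g+(1-\mathrm{TPR}_g)\le\omega$. Hence $\mathrm{TPR}_g\ge1-\omega>0$, and

$$\mathrm{FPR}_g\le\omega-(1-\mathrm{TPR}_g)\le\omega\,\mathrm{TPR}_g.$$

Let $\xi$ be independent and uniform on $(0,1)$. Define $\hat c(x)=\min\{1,\xi/(1-s(x))\}$, with $\hat c(x)=1$ when $s(x)=1$. A threshold $t\in[0,1]$ accepts $x$ with probability $1-t(1-s(x))$. It therefore multiplies the error odds by

$$\frac{1-t(1-\mathrm{FPR}_g)}{1-t(1-\mathrm{TPR}_g)}.$$

This is strictly decreasing in $t$ because $\mathrm{FPR}_g<\mathrm{TPR}_g$. ∎

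### B.4 Proof of Corollary 2

Take $z$ as in Appendix B.2, so that $m$ is polynomial in the stated parameters. Let $\mathcal S$ consist of all intersections of at most $m$ sets of the form $\{q>q'\}$ or $\{q\ge q'\}$, with $q,q'\in\mathcal Q$.

We use two standard facts. First, intersections of $m$ sets from a class of VC dimension $O(D)$ have VC dimension $O(Dm\log m)$ (Blumer et al., 1989). Second, on a class of VC dimension $V$, empirical probabilities from $n$ samples have uniform error $O\big(\sqrt{(V+\log(1/\eta))/n}\big)$ with probability at least $1-\eta$ (Talagrand, 1994).

Our basic sets are halfspaces in $D$ features, so $n=O\big(Dm^3\log m+m^2\log(1/\eta)\big)$ samples ensure, with probability at least $1-\eta$, that the empirical distribution $\hat P$ satisfies

$$\sup_{S\in\mathcal S}|\hat P(S)-P_X(S)|\le\frac1{2m}.$$

Let $\mathcal G$ contain all pairs $(q,y)$ with $q\in\mathcal Q$, $q(\hat y\ne y)\le\varepsilon$, and $p\,q(S)\le\hat P(S)+1/(2m)$ for all $S\in\mathcal S$. On the event above, $\mathcal G$ contains every group named in the corollary.

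For any $m$ members of $\mathcal G$, let $S_i$ be the set where $q_{g_i}$ is largest, breaking ties by index. These sets lie in $\mathcal S$ and partition $\mathbb R^d$. Thus $p\int\max_iq_{g_i}\le\sum_i\hat P(S_i)+\frac12\le2$, and Lemma 3 supplies the selector. ∎

## C Proofs: Rare groups can be forced to gain less

Let $\varphi$ and $\Phi$ be the standard normal density and CDF, and let $\bar\Phi=1-\Phi$. We use that the hazard rate $\varphi/\bar\Phi$ is increasing, and lies between $x$ and $x+1$ at every $x\ge0$. Write $L=\log(1/\varepsilon)$. Throughout, $\varepsilon_0$ is sufficiently small.

### C.1 Choosing the parameters

Define $t$, $r$ and $\mu$ by

$$\Phi(t)^k=1-\varepsilon,\qquad\bar\Phi(r)\,\Phi(t)^{k-1}=\varepsilon,\qquad\mu=t+r.$$

Every group then has error $\varepsilon$. Moreover, both $k\bar\Phi(t)$ and $\bar\Phi(r)$ lie in $[\varepsilon,2\varepsilon]$.

Since $k\ge1/(4p)$, we have $\bar\Phi(t)\le8\varepsilon p$. In particular $t$ is large, so $e^{-0.6t^2}\le\bar\Phi(t)\le8\varepsilon p\le8\varepsilon^2$. Together with $\bar\Phi(r)\le e^{-r^2/2}$, this gives

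$$t^2\ge\log(1/p)\ge L,\qquad t^2\ge2\log(24/\varepsilon),\qquad1\le r\le\min\{t,\sqrt{2L}\}.\tag{10}$$

### C.2 Proof of Theorem 3(a)

Let $\Delta=2\log(96\delta/\varepsilon)$. By (10) and $\delta\le1/4$, we have $\Delta\le\min\{t^2,4L\}$. Set $u=\sqrt{t^2-\Delta}$, and define the truncated likelihood ratio

$$Z(x)=\frac1k\sum_{i=1}^k\frac{\varphi(x_i-\mu)}{\varphi(x_i)}\,\mathbf 1\{x_i\le u\}.$$

All expectations below are under the common group. The mean of $Z$ is $\nu=\bar\Phi(\mu-u)$. Also,

$$k\varphi(u)=k\varphi(t)\,e^{\Delta/2}\ge t\,k\bar\Phi(t)\cdot\frac{96\delta}\varepsilon\ge96t\delta.$$

The terms of the sum are independent, and each is at most $\varphi(\mu-u)/\varphi(u)$. Since $\mu-u+1\le3t$,

$$\operatorname{Var}Z\le\frac{\varphi(\mu-u)}{k\varphi(u)}\,\nu\le\frac{(\mu-u+1)\nu^2}{96t\delta}\le\frac{\nu^2}{32\delta}.$$

Let $\pi(x)$ be the probability that the selective classifier outputs label 0. By assumption, $\mathbb E[1-\pi]\le\varepsilon+\delta\le2\delta\le1/2$. Cauchy–Schwarz gives

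$$\mathbb E[(1-\pi)Z]\le\nu\,\mathbb E[1-\pi]+\sqrt{2\delta\operatorname{Var}Z}\le\frac{3\nu}4.$$

The probability of outputting label 0, averaged over the rare groups, is at least $\mathbb E[\pi Z]\ge\nu/4$.

It remains to bound $\nu$. We have $t-u\le\Delta/t\le4\sqrt L$, so the hazard rate is at most $7\sqrt L$ on $[r,r+t-u]$. By (10),

$$\nu=\bar\Phi(r+t-u)\ge\varepsilon\exp\big(-7\sqrt L\,\Delta/t\big)\ge\varepsilon\,e^{-7\beta\Delta}=\varepsilon\Big(\frac\varepsilon{96\delta}\Big)^{14\beta}.\qquad∎$$

### C.3 Proof of Theorem 3(b)

Let $\sigma=\log(\delta/(2\varepsilon))/(r+1)$, and abstain exactly when $t<\max_ix_i\le t+\sigma$. No correct prediction on the common group is rejected. On the $i$-th rare group, abstention requires $x_i\le t+\sigma$, which has probability

$$\bar\Phi(r-\sigma)\le\bar\Phi(r)\,e^{\sigma(r+1)}\le\delta.$$

By (10), $t/(r+1)\ge1/(3\beta)$. The accepted errors on the common group therefore have mass at most

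$$k\bar\Phi(t+\sigma)\le2\varepsilon\,e^{-t\sigma}\le2\varepsilon\Big(\frac{2\varepsilon}\delta\Big)^{1/(3\beta)}.\qquad∎$$
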